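# Sharp bounds on complier effects in $2^K$ factorial experiments with sequential uptake

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assignment to one factor of an experiment can change uptake of another, complier effects are generally only partially identified. Blackwell and Pashley bounded the main effect among constant compliers, and gave sharp bounds for two factors and a binary outcome. This paper derives sharp bounds on every factorial effect, for any number of factors and any bounded outcome. They require a known order of uptake, monotonicity and weak treatment exclusion for every factor, and a least compliant profile. For finitely many outcome values, a linear program of size polynomial in the number of arms gives sharp bounds even if the order is unknown and unit specific and there is no least compliant profile. If we drop either the ordering or weak treatment exclusion for the non-focal factors, it becomes NP-hard to tell whether a main effect is almost point identified or almost unrestricted.

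## 1 Introduction

Participants in factorial experiments often fail to take the treatments they are assigned, and what they do about one factor may depend on another. Instrumental variables methods identify factorial effects among compliers under treatment exclusion, which rules out such dependence (Blackwell, 2017; Blackwell and Pashley, 2023). Blackwell and Pashley (2026), hereafter BP, replaced it with a weak treatment exclusion restriction and a least compliant profile. They bounded the main effect of a factor among its *constant compliers*, the units who comply with it whatever else they are assigned. BP motivate weak exclusion by experiments in which the factors are taken up in sequence. Their sharp bounds cover two factors and a binary outcome, which leaves open what such experiments identify in general.

This paper answers that question and shows where tractable answers end.

- For a known order of uptake, with monotonicity and weak exclusion for every factor and a least compliant profile, the sharp bounds are given by an explicit recursion that we call *iterated trimming* (Proposition 1). It covers all main effects and interactions, for the constant compliers of one factor, several factors or all factors. It can return a single point where the BP interval is nearly $[-1,1]$. It also yields all testable implications of these assumptions (Proposition 2).
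- For finitely many outcome values, neither a common order nor a least compliant profile is needed. If each unit decides in some order of its own, a linear program of polynomial size gives the sharp bounds (Proposition 3).
- Ordering without weak exclusion for every factor is intractable, and so is weak exclusion for every factor without ordering. Unless P = NP, no efficient algorithm can distinguish an identified set inside $[-\varepsilon,\varepsilon]$ from one containing $[-1+\varepsilon,1-\varepsilon]$. Unconditionally, an exact linear program must have size doubly exponential in $K$. Both statements also hold under BP's own assumptions (Proposition 4).

Sharp bounds under non-compliance go back to the linear programs of Balke and Pearl (1997) and, for compliers in three-arm trials, to Cheng and Small (2006). Bai, Huang, Moon et al. (2024) treat general principal strata. Enumerating compliance types is impractical here, since even a known order allows $2^{2^K}-1$ of them. Kormos et al. (2023) and Goff (2024) study two treatments with interacting uptake, and Sojitra and Syrgkanis (2024) study point identification with sequential instruments. Bai, Huang and Tabord-Meehan (2024) characterize designs in which each arm encourages at most one choice. Boushehrian et al. (2026) show that sharp bounds on the average effect in the discrete instrumental variables model cannot be written with polynomially many linear terms. Our lower bounds hold with a binary outcome and monotone uptake, and apply to linear programs with auxiliary variables and to approximation algorithms. Our recursion builds on the trimming of Horowitz and Manski (1995) and Lee (2009).

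## 2 Setting

There are $K$ factors and $J=2^K$ arms $z\in\mathcal Z=\{-1,+1\}^K$. A unit has uptake $D(z)\in\mathcal Z$ under assignment $z$. A *profile* $z_{-j}$ is an assignment of the factors other than $j$. Sharpness refers to the class of all population distributions of units, as in BP's linear programming analysis. We study identification only, and not sampling error.

**Assumption 1 (Randomization and exclusion).** Assignment is randomized over all arms, and the outcome under $z$ is $Y(D(z))$, where $Y(d)\in[0,1]$ for every $d\in\mathcal Z$.

The experiment therefore identifies the *table* $p$ of measures
$$p_{d\mid z}(B)=\mathbb P\{D(z)=d,\ Y(d)\in B\}.$$

**Assumption 2 (Conditional monotonicity for factor $j$).** $D_j(z_{-j},+1)\ge D_j(z_{-j},-1)$ for every unit and profile.

**Assumption 3 (Weak treatment exclusion for factor $j$).** For every unit and profile, if $D_j(z_{-j},+1)=D_j(z_{-j},-1)$, then $D(z_{-j},+1)=D(z_{-j},-1)$.

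Both assumptions are from BP, who adapted the second from Imai et al. (2021). BP impose them on the focal factor only. Our positive results impose them on every factor.

A unit *complies with $j$ at $z$* if $D_j(z_{-j},t)=t$ for $t=\pm1$. Fix a nonempty set $A$ of focal factors. Let $C$ be the event that a unit complies with every factor in $A$ at every $z$, and let $\rho=\mathbb P(C)$. These units are BP's constant compliers when $A=\{k\}$, and the perfect compliers when $A$ contains all factors.

**Assumption 4 (Least compliant profile for $A$).** There is an arm $\tilde z$, the same for all units, such that any unit that complies with every factor in $A$ at $\tilde z$ belongs to $C$.

For given real weights $\alpha$ and $\beta$, the estimand is
$$\theta=\mathbb E\Big[\sum_z\alpha(z)Y(D(z))+\sum_d\beta(d)Y(d)\ \Big|\ C\Big].$$
BP's main effect $\delta_k$ has $A=\{k\}$, $\alpha(z)=z_k/2^{K-1}$ and $\beta=0$. Other factorial contrasts $\alpha$ give interactions. Putting the contrast in $\beta$ gives the factorial effects of uptake itself, which exclude any change that one factor induces in uptake of the others.

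### 2.1 Compliance types under sequential uptake

**Assumption 5 (Known order).** For every unit and $j$, $D_j(z)$ depends only on $z_1,\dots,z_j$.

This holds by design if each assignment is revealed only after uptake of the previous factor is settled. Together with Assumption 3 for all factors, it is the $K$-factor version of BP's Figure 1(a). The next assumption is weaker.

**Assumption 6 (No feedback).** For every unit, however the assignments of a proper subset of the factors are fixed, at least one remaining factor has an uptake that depends on the remaining assignments only through its own.

Treatment exclusion asks this of every remaining factor. Assumption 6 asks it of one, which may vary with the unit and with the fixed assignments. It rules out, for example, a unit that takes two treatments when offered both and neither otherwise.

These units can be described by trees. A *history* is a word $h\in\{+,-,a,n,*\}^K$, where $*$ marks an undecided factor. A *decision tree* starts from the history with all factors undecided. At each incomplete history it picks an undecided factor $j$ and one of three types:

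- complier ($c$), giving two children, with $h_j=+$ and $h_j=-$;
- always-taker ($a$), giving one child, with $h_j=a$;
- never-taker ($n$), giving one child, with $h_j=n$.

The leaves are complete histories $x$, which we call *paths*. For a path $x$, define:

- $d(x)$, with $d(x)_j=+1$ if $x_j\in\{+,a\}$ and $d(x)_j=-1$ otherwise;
- $S(x)=\{j:x_j\in\{a,n\}\}$;
- $Q(x)=\{z:z_j=d(x)_j\text{ for all }j\notin S(x)\}$.

The sets $Q(x)$ of a tree's leaves partition $\mathcal Z$, and the tree represents the unit with $D(z)=d(x)$ on $Q(x)$. Two leaves separate at a complier node, so *distinct leaves have distinct uptakes*. In particular, $D$ determines the set of leaves.

**Lemma 1.** *A unit satisfies Assumption 6 and Assumptions 2 and 3 for all factors if and only if it is represented by a decision tree. With Assumption 5 in place of Assumption 6, the same holds for trees that decide the factors in the order $1,\dots,K$. Such a unit complies with $j$ at $z$ if and only if its leaf $x$ with $z\in Q(x)$ has $j\notin S(x)$.*

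The distribution of trees is generally not identified, but the contribution of each leaf is. Let $d^T$ be $d$ with the signs in $T$ reversed, and define
$$q_x=\sum_{T\supseteq S(x)}(-1)^{|T\setminus S(x)|}\,p_{d(x)\mid d(x)^T}.\tag{1}$$

**Lemma 2.** *A population of decision trees generates $p$ if and only if $\mathbb P\{x\text{ is a leaf},\ Y(d(x))\in B\}=q_x(B)$ for all paths $x$ and Borel sets $B$.*

Alternating sums of this kind underlie the identification results of Blackwell and Pashley (2023). Lemma 2 shows what they measure without treatment exclusion. All proofs are in Supplementary Materials A.

## 3 Identification of factorial effects for constant compliers

Write $\beta^+=\max(\beta,0)$ and $\bar\beta=\sum_d\beta^+(d)$. Give a path $x$ with outcome $y$ the *score*
$$s_x(y)=\Big\{\sum_{z\in Q(x)}\alpha(z)+\beta(d(x))\Big\}y-\beta^+(d(x)).$$
For a unit represented by a tree,
$$\sum_z\alpha(z)Y(D(z))+\sum_d\beta(d)Y(d)\ \le\ \bar\beta+\sum_{\text{leaves }x}s_x\{Y(d(x))\}.\tag{2}$$
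Equality holds if $Y(d)=\mathbb 1\{\beta(d)>0\}$ for every uptake $d$ that the unit never reaches. Those outcomes do not affect the table. The problem is thus to assemble the identified leaves into trees so that the constant compliers have the largest mean score.

### 3.1 Bounds under a known order

For a finite measure $G$ on $\mathbb R$, let $|G|$ be its mass. Let $G^\downarrow$ be its decreasing quantile function on $(0,|G|)$. Define the *trimmed sum* $G\oplus G'$ as the image of Lebesgue measure on $(0,\min\{|G|,|G'|\})$ under $G^\downarrow+G'^\downarrow$. In words, we trim the heavier measure from below until the masses agree, and then add values of equal rank.

Under a known order, we write a history as its word of decided letters. For a path $x$, let $G_x$ be the image of $q_x$ under $s_x$ if $S(x)\cap A=\varnothing$, and let $G_x=0$ otherwise. Working back to the empty word, set
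$$G_h=(G_{h+}\oplus G_{h-})+G_{ha}+G_{hn},\tag{3}$$
where $+$ is addition of measures. Finally, let
$$U(\alpha,\beta)=\bar\beta+\frac1{|G_\varnothing|}\int s\,dG_\varnothing(s).$$

**Proposition 1 (Iterated trimming).** *Suppose Assumptions 1, 4 and 5 hold, Assumptions 2 and 3 hold for every factor, and $\rho>0$. Then $\rho=|G_\varnothing|$, and the identified set of $\theta$ is exactly*
$$[-U(-\alpha,-\beta),\ U(\alpha,\beta)].$$

The formula does not involve $\tilde z$, so the researcher need not know which profile is least compliant. Because it holds for all weights, it also gives the support function of the joint identified set of all these factorial effects.

**Remark 1.** If only factor $K$ has non-compliance and $A=\{K\}$, the recursion trims the compliers' outcome distribution in each arm to mass $\rho$. For $\delta_K$ and a binary outcome, this is BP's Proposition 2. Under treatment exclusion, $|G_{h+}|=|G_{h-}|$ at every history. Nothing is then trimmed, and effects with $\beta=0$ are point identified.

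**Remark 2.** The gain over BP's interval can be nearly as large as possible. Let one third of the units be never-takers of factors $1,\dots,K-1$ and constant compliers of factor $K$, with all outcomes zero. Let the rest comply with everything, except that they refuse factor $K$ at one common profile. Give half of the latter all outcomes one and the other half all outcomes zero. BP's bounds on $\delta_K$ are $\pm(1-2^{1-K})$. In (3), the complier branch at the root is trimmed to mass zero, so the identified set is $\{0\}$.

**Remark 3.** The number of ordered trees obeys $T_K=T_{K-1}^2+2T_{K-1}$ with $T_0=1$. Hence $T_K=2^{2^K}-1$, which exceeds four billion at $K=5$. For a binary outcome, each level of (3) has at most $2\cdot4^K$ atoms in total and is obtained by merging sorted lists. With the fast Möbius transform for (1), the bounds take $O(K4^K)$ arithmetic operations. The table itself has $2\cdot 4^K$ entries.

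The recursion also shows how far the assumptions can be tested. Note that $|G_\varnothing|$ does not depend on $\alpha$ or $\beta$.

**Proposition 2.** *Fix $\tilde z$. A table is generated by a population satisfying Assumptions 1, 4 and 5, and Assumptions 2 and 3 for every factor, if and only if:*

1. *every $q_x$ is a nonnegative measure;*
2. *for each $j$, the law of $(D_1,\dots,D_j)$ in arm $z$ depends only on $z_1,\dots,z_j$;*
3. *$|G_\varnothing|=\tilde\rho$, where $\tilde\rho=\sum\{|q_x|:\tilde z\in Q(x),\ S(x)\cap A=\varnothing\}$.*

### 3.2 Bounds under an unknown order

We now allow any decision tree and relax the least compliant profile. Fix a nonempty set of arms $W$.

**Assumption 4′.** Any unit that complies with every factor in $A$ at every $z\in W$ belongs to $C$.

This is Assumption 4 when $W=\{\tilde z\}$, and it is no restriction when $W=\mathcal Z$.

Divide the units into classes $\ell\in\{0\}\cup W$. Class $0$ holds the constant compliers, and class $z$ holds units that fail to comply with some focal factor at $z$. The paths available to these classes are
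$$X_0=\{x:S(x)\cap A=\varnothing\},\qquad X_z=\{x:z\notin Q(x)\text{ or }S(x)\cap A\ne\varnothing\}.$$

Suppose the observed outcomes lie in a finite set $\mathcal Y$. Introduce the following nonnegative variables:

- $\lambda_\ell$, the mass of class $\ell$;
- $f_\ell(h,j,t)$, the mass in class $\ell$ that decides factor $j$ with type $t$ at history $h$;
- $u_\ell(x,y)$, the mass in class $\ell$ with leaf $x$ and outcome $y$ there, fixed at zero for $x\notin X_\ell$.

Let $h^j$ be $h$ with its $j$th letter reset to $*$, and put $t(\pm)=c$, $t(a)=a$, $t(n)=n$. The inflow $F_\ell(h)$ is $\lambda_\ell$ at the root and $\sum_{j:h_j\ne*}f_\ell(h^j,j,t(h_j))$ elsewhere. For all classes $\ell$, incomplete histories $h$, paths $x$ and outcomes $y$, require
$$\begin{gathered}
F_\ell(h)=\sum_{j:h_j=*}\sum_t f_\ell(h,j,t),\qquad F_\ell(x)=\sum_yu_\ell(x,y),\\
\sum_\ell u_\ell(x,y)=q_x(\{y\}),\qquad \sum_\ell\lambda_\ell=1.
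\end{gathered}\tag{4}$$

**Proposition 3.** *A table with outcomes in a finite set $\mathcal Y$ is compatible with Assumptions 1, 4′ and 6, and Assumptions 2 and 3 for every factor, if and only if (4) is feasible. The supremum of $\theta$ over compatible populations with $\rho>0$ is*
$$\bar\beta+\sup\Big\{\lambda_0^{-1}\sum_{x,y}s_x(y)u_0(x,y)\ :\ (4)\text{ holds},\ \lambda_0>0\Big\}.$$
*The same holds under Assumption 5 if each history may decide only its first undecided factor.*

Lower bounds follow by reversing signs. Dividing all variables by $\lambda_0$ turns the problem into a linear program (Charnes and Cooper, 1962). It has $O\{|W|(K5^K+|\mathcal Y|4^K)\}$ variables, which is polynomial in $J$ and $|\mathcal Y|$. Describing recursively built objects by flows is an idea of Martin et al. (1990). It works here because no two leaves of a tree share a potential outcome.

### 3.3 Bounds under weaker assumptions

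Consider $\delta_K$ with a binary outcome, in each of three models:

- **(a)** BP's model: Assumption 1, and Assumptions 2–4 for factor $K$.
- **(b)** Model (a), with monotonicity for all factors and a known order. This corresponds to BP's Figure 1(b).
- **(c)** Model (a), with weak exclusion for all factors and one-sided non-compliance, $D(z)\le z$. The latter implies monotonicity for all factors.

Relative to Proposition 3, model (b) lacks only weak exclusion for the non-focal factors, and model (c) lacks only Assumption 6. Below, the input is the entire table, so polynomial time means polynomial in $J$.

**Proposition 4.** *The following hold in each of models (a), (b) and (c).*

1. *For every $\varepsilon\in(0,1/2)$ there is a constant $\rho>0$ for which this problem is NP-hard. Given a table compatible with the model, with constant complier share $\rho$, distinguish the case where the identified set of $\delta_K$ lies in $[-\varepsilon,\varepsilon]$ from the case where it contains $[-1+\varepsilon,1-\varepsilon]$.*
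2. *There is a constant $\eta>0$ such that, for infinitely many $K$, some $\rho>0$ has this property. Any linear program $\max\{e^\top v:Mv\le b_0+Bp\}$ whose value is the sharp upper bound on $\delta_K$ for all compatible tables $p$ with share $\rho$ has at least $2^{J^\eta}$ inequalities. Here $e$, $M$, $b_0$ and $B$ may depend on $K$ and $\rho$.*

**Remark 4.** Unless P = NP, every polynomial-time method that always reports valid bounds must, on some table, report an interval containing $[-1+\varepsilon,1-\varepsilon]$ although the data imply $|\delta_K|\le\varepsilon$. Part 2 needs no complexity assumption. A minimum of $T$ affine expressions is a linear program with $T$ inequalities. Formulas like BP's sharp two-factor bounds therefore need doubly exponentially many terms as $K$ grows. These are worst-case statements.

## 4 Numerical illustration

Consider a hypothetical $2^2$ experiment with one-sided non-compliance and a binary outcome. Factor 1 is taken up first and factor 2 is focal. Suppose (1) gives the following values. Outcomes on paths ending in $n$ do not affect the bounds.

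| Path $x$ | $n+$ | $n-$ | $-+$ | $--$ | $++$ | $+-$ | $nn$ | $-n$ | $+n$ |
|---|---|---|---|---|---|---|---|---|---|
| Mass | .30 | .30 | .10 | .10 | .50 | .50 | .10 | .50 | .10 |
| Mass with $Y=1$ | .21 | .06 | .06 | .04 | .25 | .25 | | | |

Compliance with factor 2 is $0.4$ when $z_1=-1$ and $0.8$ when $z_1=+1$, so $\rho=0.4$. BP's Proposition 2 gives $\delta_2\in[-0.100,0.713]$.

In the recursion, the never-takers of factor 1 contribute mass $0.3$ and total score $0.15$, with no trimming. The measure $G_-$ has mass $0.1$ and total score $0.01$. The measure $G_+$ puts mass $0.25$ at each of $\pm1/2$, and trimming it to mass $0.1$ leaves total score $0.05$. The upper bound is $0.21/0.4$ and, in the same way, the lower bound is $0.11/0.4$. The identified set is $[0.275,0.525]$, which determines the sign of the effect.

If we keep the known order but drop the least compliant profile, the mass of constant compliers who comply with factor 1 can be any $r\in[0,0.1]$. Trimming both $G_-$ and $G_+$ to mass $r$ and optimizing over $r$ gives $[0.275,0.583]$. The sign is still determined.

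## Supplementary Materials A: Proofs

### A.1 Proof of Lemma 1

Take a tree and two arms that differ only in factor $j$. They follow the same branch until $j$ is decided. If its type is $c$, then $D_j=z_j$ in both arms. Otherwise they continue together to the same leaf. This proves Assumptions 2 and 3 and the last claim of the lemma.

Now fix some assignments and follow the tree from the root until it first decides an unfixed factor. That factor's uptake depends only on its own assignment, which gives Assumption 6. An ordered tree plainly satisfies Assumption 5.

For the converse, use induction on $K$. By Assumption 6, some $D_j$ depends only on $z_j$. Under Assumption 5, take $j=1$. By monotonicity, this factor has type $c$, $a$ or $n$. In the last two cases, weak exclusion implies that $D$ does not depend on $z_j$. Fixing $z_j$ leaves an uptake map on the other factors that satisfies the same assumptions. Attach its tree below the root, once for each value of $z_j$ for type $c$ and only once otherwise. ∎

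### A.2 Proof of Lemma 2

Let $q'_x(B)=\mathbb P\{x\text{ is a leaf},\ Y(d(x))\in B\}$. Paths correspond one-to-one with pairs $(d(x),S(x))$. If $d(x)=d$, then $d^T\in Q(x)$ exactly when $T\subseteq S(x)$. Each unit has exactly one leaf containing a given arm, so the population's table is
$$p'_{d\mid d^T}=\sum_{x:\ d(x)=d,\ S(x)\supseteq T}q'_x.$$
By Möbius inversion, this linear map is invertible with inverse (1). Hence $p'=p$ if and only if $q'=q$. ∎

### A.3 Proof of Propositions 1 and 2

For $0\le r\le|G|$, put
$$V_G(r)=\int_0^rG^\downarrow(u)\,du=\max\Big\{\int s\,dH(s):0\le H\le G,\ |H|=r\Big\}.$$
The first expression gives $V_{G\oplus G'}(r)=V_G(r)+V_{G'}(r)$ for $r\le\min\{|G|,|G'|\}$. The second gives $V_G(r)+V_{G'}(r')\le V_{G+G'}(r+r')$.

**Step 1: validity.** Take any population of ordered trees that generates $p$. Let $E_h$ be the event that $h$ is a node of the unit's tree, and let $R_h$ be the total score of the leaves below $h$. We claim that every event $B\subseteq E_h\cap C$ satisfies
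$$\mathbb P(B)\le|G_h|,\qquad \mathbb E[R_h;B]\le V_{G_h}(\mathbb P(B)).\tag{5}$$

First let $h=x$ be a path. If $S(x)$ meets $A$, then $B$ is empty by Lemma 1. Otherwise, Lemma 2 shows that the law of $R_x$ restricted to $B$ is dominated by $G_x$. In both cases (5) holds.

For a shorter $h$, split $B$ into $B_c$, $B_a$ and $B_n$ according to the type chosen at $h$. On $B_c$, both $h+$ and $h-$ are nodes and $R_h=R_{h+}+R_{h-}$. Applying the induction hypothesis at both children gives
$$\mathbb P(B_c)\le|G_{h+}\oplus G_{h-}|,\qquad \mathbb E[R_h;B_c]\le V_{G_{h+}\oplus G_{h-}}(\mathbb P(B_c)).$$
Apply it also to $B_a$ at $ha$ and to $B_n$ at $hn$. Adding the three bounds and using the inequality for $V$ proves (5).

**Step 2: the masses balance.** Suppose only that $p$ satisfies conditions 1 and 2 of Proposition 2. By condition 2, the first $j$ factors have a well-defined uptake table $\pi_j(d\mid z)$. By the inversion in A.2, there are unique numbers $m_h$, indexed by words of length $j$, such that
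$$\pi_j(d\mid z)=\sum_{h:\ d(h)=d,\ z\in Q(h)}m_h.$$
Here $m_\varnothing=1$, and $m_x=|q_x|$ for paths $x$.

In the equations for length $j+1$, fix $z_{j+1}=t$ and sum over $d_{j+1}$. This shows that the numbers $m_{ht}+m_{ha}+m_{hn}$ solve the equations for length $j$. By uniqueness,
$$m_h=m_{h+}+m_{ha}+m_{hn}=m_{h-}+m_{ha}+m_{hn}.\tag{6}$$

**Step 3: attainment.** Call a subtree *good* if all its leaves $x$ have $S(x)\cap A=\varnothing$. For each $h$ we construct a measure $\Pi_h$ of mass $m_h$ on subtrees rooted at $h$, with an outcome attached to each leaf, such that:

- for every path $x$ extending $h$, the outcome measure on subtrees having leaf $x$ is $q_x$;
- the measure of the total score on good subtrees is $G_h$.

For a path, take $\Pi_x=q_x$. For a shorter $h$, the measures $\Pi_{h+}$ and $\Pi_{h-}$ have equal mass by (6). Rank subtrees by total score, treating the score of a subtree that is not good as $-\infty$. Couple the two scores by evaluating their decreasing quantile functions at a common $u\in(0,m_{h+})$. Draw each subtree from its conditional law given its score, and join the two below a complier node.

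This coupling preserves both marginals. The joined tree is good exactly when $u<\min\{|G_{h+}|,|G_{h-}|\}$, up to a null set. The score measure on good joined trees is therefore $G_{h+}\oplus G_{h-}$. Add $\Pi_{ha}$ and $\Pi_{hn}$, placed below an always-taker node and a never-taker node. By (3) and (6), the resulting $\Pi_h$ has the required properties.

Now $\Pi_\varnothing$ is a probability measure. Distinct leaves have distinct uptakes, so the attached outcomes define $Y(d)$ consistently for every uptake reached. Set $Y(d)=\mathbb 1\{\beta(d)>0\}$ for the others. By Lemmas 1 and 2, this population generates $p$ and satisfies Assumptions 1, 2, 3 and 5. It has $\mathbb P(C)=|G_\varnothing|$. When this is positive, equality in (2) gives $\theta=U(\alpha,\beta)$.

**Step 4: the least compliant profile.** In any population of trees that generates $p$, the units that comply with all of $A$ at $\tilde z$ have mass $\tilde\rho$ and include $C$. Thus $\mathbb P(C)\le\tilde\rho$, with equality exactly when Assumption 4 holds almost surely.

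If conditions 1–3 hold, the population of Step 3 therefore satisfies all the assumptions. Conversely, suppose some population satisfies them. Conditions 1 and 2 follow from Lemma 2 and Assumption 5. Step 1 with $B=C$ gives $\tilde\rho=\rho\le|G_\varnothing|$, and the population of Step 3 gives $|G_\varnothing|\le\tilde\rho$. This proves Proposition 2 and the identity $\rho=|G_\varnothing|$.

Inequalities (2) and (5) now give $\theta\le U(\alpha,\beta)$, and Step 3 attains this value with Assumption 4 in force. Reversing signs gives the lower endpoint. The two extremal populations have the same $\rho$, so their mixtures attain every intermediate value. ∎

### A.4 Proof of Proposition 3

Take a compatible population and fix a representing tree for each compliance type. Put the constant compliers in class $0$. Put every other unit in a class $z\in W$ at which it fails to comply with a focal factor; Assumption 4′ provides one. By Lemma 1, the leaves of a unit in class $\ell$ lie in $X_\ell$.

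A history occurs at most once in a tree. Each node other than the root has one parent, and each incomplete node makes one decision. Taking probabilities and using Lemma 2 gives a solution of (4) with $\lambda_0=\rho$. By (2), $\theta$ is at most $\bar\beta$ plus the objective at this solution.

Conversely, take a solution of (4). Draw class $\ell$ with probability $\lambda_\ell$, and grow a tree from the root. At each incomplete node $h$, independently choose $(j,t)$ with probability $f_\ell(h,j,t)/F_\ell(h)$. Induction on the number of decided factors gives
$$\mathbb P(\text{class }\ell,\ h\text{ is a node})=F_\ell(h).$$
In particular, histories with zero inflow are never reached.

At each leaf $x$, draw $Y(d(x))=y$ with probability $u_\ell(x,y)/F_\ell(x)$. These draws concern different potential outcomes, so they are consistent. Set the remaining outcomes to give equality in (2).

By Lemma 2, this population generates $p$. Units in class $0$ are constant compliers, and units in class $z$ fail to comply at $z$. Thus Assumption 4′ holds, $C$ is exactly class $0$, and $\theta$ equals $\bar\beta$ plus the objective whenever $\lambda_0>0$. Both directions apply unchanged to ordered trees. ∎

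### A.5 Proof of Proposition 4

We use two published results.

**Fact 1.** For every $\gamma>0$ there are integers $b\ge2$ and $\Delta$ for which the following is NP-hard. The input is a graph of maximum degree at most $\Delta$. Its vertices are divided into $m$ nonempty groups of size at most $b$, with no edge inside a group. The task is to distinguish the case where an independent set meets every group (Yes) from the case where none meets more than $\gamma m$ groups (No).

This is the graph form (Feige et al., 1996) of the hardness of two-prover games with bounded degree and bounded answers (Arora et al., 1998; Raz, 1998; Feige, 1998). Groups are question pairs, vertices are accepted answer pairs, and edges join inconsistent answers in different groups.

**Fact 2** (Fiorini et al., 2015). There are $N$-vertex graphs for which any polyhedron projecting onto the stable set polytope needs $2^{\Omega(\sqrt N)}$ inequalities. The stable set polytope is the convex hull of the indicator vectors of independent sets.

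**Step 1: variables and clauses.** Take a graph on $N$ vertices $\mathcal V$, with groups $\mathcal V_1,\dots,\mathcal V_m$. Create a *vertex variable* $(v,t)$ for each $v\in\mathcal V$ and $t=\pm1$, and a *group variable* $r_i$ for each group. For each sign $t$, create

- an *edge clause* $\{(v,t),(v',t)\}$ for every edge $vv'$;
- a *group clause* $\{r_i\}\cup(\mathcal V_i\times\{t\})$ for every $i$.

Two distinct clauses share at most one variable.

Write $w=z_{-K}$. Step 4 provides a distinct uptake pattern $\chi(u)$ of the first $K-1$ factors for each variable $u$. It also provides pairwise disjoint nonempty sets of profiles, $P_u$ for each variable and $T_\kappa$ for each clause, with these properties:

- Each $T_\kappa$ has subsets $T_{\kappa,u}$, for $u\in\kappa$, that share a point $w_\kappa$.
- Each $P_{r_i}$ contains a set called its *body*. The bodies have equal size and together contain a fraction at least $1-\varepsilon/2$ of all profiles.
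- Some profile $\tilde w$ lies outside all these sets.

A unit selects one variable from each clause. On the first $K-1$ factors, it takes $\chi(u)$ if $w\in P_u$, or if $w\in T_{\kappa,u}$ and it selected $u$ from $\kappa$. Otherwise it takes a default pattern $\chi_0(w)$ that differs from every $\chi(u)$. It takes $D_K=z_K$, except that units which are not constant compliers refuse factor $K$ at $\tilde w$.

**Step 2: a family of populations.** Call a set $I$ of vertex variables *admissible* if its members have a common sign and form an independent set with at most one vertex per group. Let $\xi$ be its indicator vector, and put $\sigma_{it}=\sum_{v\in\mathcal V_i}\xi_{(v,t)}$. A unit of kind $I$ has
$$Y(\chi(v,t),t)=\xi_{(v,t)},\qquad Y(\chi(r_i),t)=\sigma_{it},$$
and all its other outcomes are zero. From an edge clause it selects a variable outside $I$, by a fair coin if both are outside. From a group clause it selects the member of $I$ if there is one, and $r_i$ otherwise.

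In every arm other than $(\tilde w,+1)$, the law of this unit's uptake and outcome is affine in $\xi$. This is immediate outside the sets $T_\kappa$. On $T_\kappa$ there are three cases.

- In an edge clause $\{u,u'\}$, the variable $u$ is selected with probability $(1-\xi_u+\xi_{u'})/2$, and its outcomes are then zero.
- In a group clause of sign $t$, a vertex variable $u$ is selected with probability $\xi_u$, and its outcome is then $\mathbb 1\{z_K=t\}$.
- In that clause, $r_i$ is selected with probability $1-\sigma_{it}$. It is selected with outcome one with probability $0$ if $z_K=t$. If $z_K=-t$, this probability is $\sigma_{i,-t}$, because $I$ has a single sign.

In arm $(\tilde w,+1)$ all outcomes are zero, and a share $\rho$ takes factor $K$. So, for fixed $\rho$, the table of any mixture of these units is an affine function of $\mathbb E\xi$. It does not reveal which kinds are the constant compliers.

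**Step 3: what the table forces.** Consider any population that satisfies Assumption 1 and generates such a table. For a unit in it, let
$$H_t=\{v:Y(\chi(v,t),t)=1\}.$$
For an edge clause $\kappa$ of sign $t$, arm $(w_\kappa,t)$ shows only the two uptakes $(\chi(u),t)$ with $u\in\kappa$, always with outcome zero. So $H_t$ is almost surely an independent set.

For a group clause, the corresponding arm shows only $(\chi(r_i),t)$ with outcome zero, or $(\chi(v,t),t)$ with $v\in\mathcal V_i$ and outcome one. So, almost surely, $Y(\chi(r_i),t)=1$ implies that $H_t$ meets $\mathcal V_i$.

**Step 4: the embeddings.** Both constructions use $K=O(\log N)$ factors for fixed $b$ and $\varepsilon$, so the table can be written in polynomial time. Either one also lies in model (a).

*Model (b).* Split the first $K-1$ factors into two consecutive blocks. No one takes any factor in the first block. The $\chi(u)$ are distinct patterns with at least one $+1$ in the second block, and $\chi_0(w)$ has all entries $-1$.

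Membership in $P_u$ and in $T_\kappa=T_{\kappa,u}$ depends only on the assignment of the first block. Reserve one value of that block for each clause, one for each vertex variable and one for $\tilde w$. Divide the other values equally among the $r_i$, leaving any remainder unused. A block of $O(\log(N/\varepsilon))$ factors makes the bodies large enough.

For $j<K$, uptake $D_j$ depends only on strictly earlier assignments. Also, $z_K$ affects only $D_K$. All the assumptions of model (b) follow.

*Model (c).* Identify a profile with its set of factors at $+1$. We use three blocks of factors.

1. The first block has $L$ factors, where $L$ is the least integer with $2^L\ge4m/\varepsilon$. Replace the graph by disjoint copies of itself so that the new number of groups satisfies $(1-\varepsilon/4)2^L\le m<2^L$. This preserves the Yes and No cases. Give the groups distinct nonempty subsets $a_i$ of this block.
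2. The second block, $\Phi$, has $\lceil\log_2(4/\varepsilon)\rceil$ factors.
3. In the third block, give each vertex variable $u$ a set $g_u$ that is not contained in the union of any $b$ others.

The sets $g_u$ come from the construction of Kautz and Singleton (1964). Consider words of length $l$ over $4^b$ letters. A fraction at most $2^l(4^b)^{-l/b}=2^{-l}$ of them agree with a given word in $l/b$ or more places. A greedy search therefore finds $2^l$ words that agree pairwise in fewer than $l/b$ places. Take $l=O(\log N)$, and let $g_u$ be the set of (position, letter) pairs of a word.

Put
$$\chi(r_i)=a_i,\qquad \chi(u)=\Phi\cup g_u\ \text{ for vertex variables},\qquad \chi_0(w)=w,\qquad \tilde w=\varnothing.$$
The body of $r_i$ consists of the profiles whose first block is $a_i$ and which do not contain all of $\Phi$. The bodies cover a fraction at least $(1-\varepsilon/4)^2\ge1-\varepsilon/2$. Define
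$$w_\kappa=\bigcup_{u\in\kappa}\chi(u),\qquad \Lambda(\kappa,u)=\{w:\chi(u)\subseteq w\subseteq w_\kappa\}\quad(u\in\kappa).$$

We claim that the intervals $\Lambda(\kappa,u)$ and $\Lambda(\kappa',u')$ are disjoint when $\kappa\ne\kappa'$ and $u\ne u'$.

- If both are vertex variables, a common point gives $g_u\cup g_{u'}\subseteq w_\kappa\cap w_{\kappa'}$. Both variables then lie in both clauses, which is impossible.
- If both are group variables, the first blocks differ.
- If $u=r_i$ and $u'$ is a vertex variable, a common point has first block $a_i\ne\varnothing$, so $\kappa'$ is a group clause. It also gives $g_{u'}\subseteq w_\kappa$, so $u'\in\kappa$. But $u'$ lies in only one group clause.

Let $P_u$ be the union of $\{\chi(u)\}$, the body of $u$ if it has one, and all intersections $\Lambda(\kappa,u)\cap\Lambda(\kappa',u)$ with $\kappa\ne\kappa'$. Then $P_u$ meets no interval or body of another variable. For $\chi(u)$ and the body, this follows from the definitions. For the intersections, it follows from the claim, since any clause differs from $\kappa$ or from $\kappa'$.

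Put $T_{\kappa,u}=\Lambda(\kappa,u)\setminus P_u$ and $T_\kappa=\bigcup_{u\in\kappa}T_{\kappa,u}$. The sets $P_u$ and $T_\kappa$ are pairwise disjoint. The point $w_\kappa$ lies in intervals of at least two variables, so it is in no $P_u$, and hence it is in every $T_{\kappa,u}$.

For any unit, the profiles at which it takes $\chi(u)$ form a union of intervals starting at $\chi(u)$. At all other profiles, it takes what it is assigned on the first $K-1$ factors. Including factor $K$, every unit therefore satisfies $D(z)\subseteq z$ and
$$D(z)\subseteq z'\subseteq z\ \Longrightarrow\ D(z')=D(z).$$
Suppose $j\notin z$ and $D_j(z\cup\{j\})=D_j(z)$. Then $D(z\cup\{j\})\subseteq z$, so $D(z)=D(z\cup\{j\})$. This is weak exclusion for every factor.

**Step 5: proof of part 1.** Apply Fact 1 with $\gamma=\varepsilon/2$. Greedy colouring divides the vertex variables into $k_0=2(\Delta+b)$ admissible sets $I_1,\dots,I_{k_0}$. Let $\rho=1/(k_0+1)$.

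For any admissible $I$, form a population whose constant compliers have mass $\rho$ and kind $I$. The remaining units have kinds $I_1\setminus I,\dots,I_{k_0}\setminus I$, each with mass $\rho$. Every coordinate of $\mathbb E\xi$ equals $\rho$, so all these populations generate the same table. We compute that table from $I=\varnothing$.

In the Yes case, let $I$ meet every group and have sign $t$. The constant compliers have outcome one on all bodies when $z_K=t$, and outcome zero everywhere when $z_K=-t$. Thus $t\delta_K\ge1-\varepsilon/2$. Mixing the populations for $t=\pm1$ shows that the identified set contains $[-1+\varepsilon,1-\varepsilon]$.

In the No case, take any compatible population. By Step 3, almost every unit has $Y(\chi(r_i),t)=1$ for at most $\gamma m$ groups. For each $t$, its average outcome over the arms with $z_K=t$ therefore lies in $[0,\gamma+\varepsilon/2]$. Hence $|\delta_K|\le\varepsilon$.

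**Step 6: proof of part 2.** Take a graph from Fact 2, make each vertex its own group, and set $b=2$. The size of the bodies is now irrelevant, so fix $\varepsilon=1/4$ and omit the copying. Then $J\le N^{O(1)}$.

Let $\rho=1/(N+1)$. For $y\in[0,1]^{\mathcal V}$, let $p(y)$ be the table with $\mathbb E\xi_{(v,+1)}=\rho y_v$ and $\mathbb E\xi_{(v,-1)}=0$. It is affine in $y$. It is also compatible with the model: give kind $\{(v,+1)\}$ to a mass $\rho y_v$ of units outside $C$, and kind $\varnothing$ to everyone else.

All outcomes in arms with $z_K=-1$ are zero. Let $\rho\mu(y)$ be the average outcome over the other arms, so that $\mu$ is affine. Every compatible population has $\delta_K\le\mu(y)$, with equality exactly when the units outside $C$ have outcome zero in every arm.

Suppose equality holds. An arm $(w,+1)$ with $w\in P_{(v,+1)}$ then gives $\mathbb P(v\in H_{+1}\mid C)=y_v$. By Step 3, $y$ lies in the stable set polytope. Conversely, if $y$ lies in that polytope, give the constant compliers a random independent set with marginals $y$, and give everyone else kind $\varnothing$. This attains equality.

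There are finitely many types and $\rho$ is fixed, so the sharp upper bound is attained. Given a linear program as in the statement, the stable set polytope is therefore the projection onto $y$ of
$$\{(y,v):0\le y\le1,\quad Mv\le b_0+Bp(y),\quad e^\top v\ge\mu(y)\}.$$
By Fact 2, the program has at least $2^{\Omega(\sqrt N)}-2N-1$ inequalities. Since $J\le N^{O(1)}$, this exceeds $2^{J^\eta}$ for some $\eta>0$ and all large $N$. ∎
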